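# Guided density and hazard estimation with censored data: sharp limits on the roughness and the dimension of the guide

Claude

*Autonomous unpublished manuscript*

**Abstract**

A guided kernel estimator multiplies a preliminary density, the guide, by a kernel estimator of a correction factor. Under independent right censoring, estimating the guide is known to leave the limit law unchanged if the guide is smooth and has a fixed number of $\sqrt n$-consistently estimated parameters. We study how far this property extends, for bandwidths with $h\to0$ and $nh\to\infty$, at points before the end of follow-up where the density is continuous and positive. First, for any data-driven guide whose local roughness tends to zero, the estimator centred at its (possibly random) smoothing bias is asymptotically normal with the classical variance. Over classes defined by a concave modulus of continuity, the resulting condition is also necessary. Second, we consider log-linear guides with $p=p_n$ parameters fitted by approximate maximum likelihood. Under boundedness and growth conditions on the family, estimation of the guide is negligible at almost every point if and only if $ph\to0$, whatever the basis. No other fitting method overcomes this threshold locally uniformly. The results carry over to the hazard function.

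**Key Words:** Bias reduction; Exponential family; Kaplan-Meier estimator; Kernel smoothing; Modulus of continuity; Right censoring.

## 1 Introduction

Lifetimes recorded in medicine, economics and engineering are often right censored, and the shape of their distribution is usually examined through an estimate of the density $f$ or of the hazard function $\lambda$. A parametric fit is precise but may be wrong, while a kernel estimator is safe but has a smoothing bias. Hjort and Glad (1995) combined the two through the identity
$$f(t)=g(t)r(t),\qquad r=f/g,$$
in which the guide $g$ is fitted parametrically and only the ratio $r$ is smoothed.

Talamakrouni, Van Keilegom and El Ghouch (2016) adapted this estimator to censored data. Their main result, Theorem 3.2 of their paper, states that
$$\sqrt{nh}\,\big(\widehat f_{\widehat\theta}(t)-f(t)-B_{\theta^*}(t)+o(h^2)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(t)). \tag{1.1}$$
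Here $B_{\theta^*}(t)$ is the bias associated with the limiting guide $f_{\theta^*}$, and $\sigma^2(t)$ is the variance of the unguided estimator. It rests on the equivalence
$$\sqrt{nh}\,\big(\widehat f_{\widehat\theta}(t)-\widehat f_{\theta^*}(t)\big)\xrightarrow{P}0. \tag{1.2}$$
The assumptions include a twice continuously differentiable family of fixed dimension, $\widehat\theta-\theta^*=O_p(n^{-1/2})$, and $nh^2/(\log n)^2\to\infty$.

The bias is small only when the guide is good, which makes flexible guides attractive. Our aim is to find out how flexible they may be. We obtain three results.

* *Arbitrary guides.* One inequality holds simultaneously for all guides of small local roughness. It gives asymptotic normality under the minimal condition $nh\to\infty$, with no parametric model and no sample splitting. It contains (1.1), and shows that a consistent $\widehat\theta$ is enough when $nh^5=O(1)$.
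* *Roughness.* For guides whose logarithm has a concave modulus of continuity $\omega_n$, the limit law around the smoothing bias holds for every data-driven choice if and only if $\sqrt h\int_{1/n}^h\omega_n(s)s^{-3/2}ds\to0$.
* *Dimension.* For every sequence of log-linear families satisfying Assumption 3.2 below, the likelihood fit satisfies (1.2) at almost every $t$ if and only if $ph\to0$. We also give the exact condition at a single point, show that it is necessary for any fitting method, and find the additional term that appears when it fails.

The theory of Hjort and Glad (1995) and Naito (2004), and that of Talamakrouni *et al.* (2015) for regression, concerns guides of fixed dimension. Kernel estimators were used as guides by Jones *et al.* (1995), Jones *et al.* (1999) and, for survival data, Nielsen *et al.* (2009). With equal bandwidths this increases the variance. Hengartner and Matzner-Løber (2009) showed, for complete data, that an oversmoothed kernel guide removes the leading bias and preserves the variance. This is the closest precedent for the sufficiency of $ph\to0$. We do not know of earlier necessary and sufficient conditions of the above kind, even without censoring.

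Several tools are borrowed. Normality of the unguided estimator is classical; see Mielniczuk (1986) and Lo *et al.* (1989). The critical role of the Hölder exponent $1/2$ for empirical processes is known from Stute (1983) and Giné and Zinn (1986), and our counterexample uses series of tent functions in the manner of Ciesielski (1960). The analysis of log-linear fits follows ideas of Portnoy (1988), Stone (1990) and Barron and Sheu (1991); see Koo *et al.* (1999) for censored data.

Section 2 defines the estimators and Section 3 states the asymptotic results. Section 4 works out two examples and Section 5 concludes. The proofs are given in the Appendix.

## 2 Methodology

The lifetime $T$ has density $f$ and distribution function $F$. It is independent of the censoring time $C$, whose distribution function $G$ is continuous. We observe $n$ independent copies $(X_i,\delta_i)$ of $X=\min(T,C)$ and $\delta=I(T\le C)$. Let $H$ be the distribution function of $X$, fix $\tau$ with $H(\tau)<1$, and let $\widehat F$ be the Kaplan-Meier estimator of $F$.

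Fix $t<\tau$, call $[t-h,t+h]$ the window, and put $K_{h,t}(s)=h^{-1}K((t-s)/h)$. A *guide* is a Borel function $g$ that is bounded away from zero and infinity on the window. It need not integrate to one. With $w_g(s)=g(t)/g(s)$, the guided estimators and the smoothing bias are
$$\widehat f_g(t)=\int K_{h,t}w_g\,d\widehat F,\qquad \widehat\lambda_g(t)=\frac{\widehat f_g(t)}{1-\widehat F(t)},\qquad b_n(g)=\int K_{h,t}w_g\,dF-f(t).$$
The choice $g=f_{\widehat\theta}$ gives the estimator in (1.1). A *data-driven guide* $\widehat g$ may depend on the sample in any way, provided the quantities built from it are measurable.

Replacing a non-random guide $g$ by $\widehat g$ has two effects:
$$\widehat f_{\widehat g}(t)-\widehat f_g(t)=\big\{b_n(\widehat g)-b_n(g)\big\}+\int K_{h,t}(w_{\widehat g}-w_g)\,d(\widehat F-F). \tag{2.1}$$
The second term is controlled by the following measure of roughness. Let $\mathcal P_j$, $j\ge0$, be the nested partitions of the window into $2^j$ intervals of equal length, and let $m=\lfloor\log_2(nh)\rfloor$. Writing $\operatorname{osc}_I\phi=\sup_I\phi-\inf_I\phi$, define
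$$\Omega_j(\phi)=\Big(2^{-j}\sum_{I\in\mathcal P_j}(\operatorname{osc}_I\phi)^{4/3}\Big)^{3/4},\qquad R_n(g)=\sum_{j=0}^m2^{j/2}\,\Omega_j(\log g).$$
The number $R_n(\widehat g)$ involves no unknown quantity, and it allows jumps. If $\log g$ has total variation $\mathrm{TV}$ on the window, then $\Omega_j(\log g)\le2^{-3j/4}\mathrm{TV}$, so that
$$R_n(g)\le7\,\mathrm{TV}. \tag{2.2}$$

The first term of (2.1) depends on how the guide is fitted, and we study it for log-linear families. Let $D=[\tau_0,\tau]$, and let $V_n$ be a linear space of bounded Borel functions on $D$, of dimension $p=p_n\ge1$. Define
$$\widehat v=\arg\max_{v\in V_n}\Big\{\int_Dv\,d\widehat F-\int_De^{v}\Big\},\qquad v_n=\arg\max_{v\in V_n}\Big\{\int_Dv\,dF-\int_De^{v}\Big\}, \tag{2.3}$$
with $\widehat v=0$ if no maximizer exists. When $V_n$ contains the constants, $e^{\widehat v}$ is proportional to the approximate maximum likelihood estimator of Oakes (1986) for the distribution restricted to $D$. The function $e^{v_n}$ is the least false guide. Polynomials of degree one and two give the exponential and normal guides.

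## 3 Asymptotic results

We first treat arbitrary guides, then guides of growing dimension, and finally the hazard function. Put $\mu_K^2=\int u^2K(u)du$ and
$$\sigma^2(t)=\frac{f(t)}{1-G(t)}\int K^2(u)du.$$

**Assumption 3.1.**

(A.1) *$K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$ and is bounded away from zero on some interval.*

(A.2) *$h\to0$ and $nh\to\infty$.*

(A.3) *$f$ is continuous at $t$ and $f(t)>0$.*

### 3.1 Guided kernel density estimator with an arbitrary guide

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and let $Z_n=\sqrt{nh}\int K_{h,t}\,d(\widehat F-F)$.*

1. *There are random variables $A_n=O_p(1)$ such that, simultaneously for all guides $g$ with $R_n(g)\le1$,*
$$\Big|\sqrt{nh}\,\big(\widehat f_g(t)-f(t)-b_n(g)\big)-Z_n\Big|\le A_nR_n(g).$$

2. *Every data-driven guide with $R_n(\widehat g)\xrightarrow{P}0$ satisfies*
$$\sqrt{nh}\,\big(\widehat f_{\widehat g}(t)-f(t)-b_n(\widehat g)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(t)). \tag{3.1}$$

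The centring $b_n(\widehat g)$ is random in general. For smooth guides it can be replaced by the usual bias.

**Corollary 3.1.** *Suppose Assumption 3.1 holds. Let $f$ and a fixed positive function $g_*$ be twice continuously differentiable near $t$, and let $\widehat g$ be so on the window. Put $d_k=\sup_{|s-t|\le h}|(\log\widehat g-\log g_*)^{(k)}(s)|$, and assume that either*

(i) *$\sqrt{nh^3}\,d_1\xrightarrow{P}0$, or*

(ii) *$d_1=O_p(1)$ and $\sqrt{nh^5}\,(d_1+d_2)\xrightarrow{P}0$.*

*Then, with $B_*(t)=\frac12h^2\mu_K^2g_*(t)(f/g_*)''(t)$ and a non-random $o(h^2)$ term,*
$$\sqrt{nh}\,\big(\widehat f_{\widehat g}(t)-f(t)-B_*(t)+o(h^2)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(t)).$$

Under the assumptions of Talamakrouni *et al.* (2016) we have $d_1=O_p(n^{-1/2})$, so (1.1) is a special case of (i). If $nh^5=O(1)$, then (ii) holds in their families for any consistent $\widehat\theta$, however slowly it converges. If $nh^5\to0$, it suffices that $d_1+d_2=O_p(1)$, and the guide need not converge at all.

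We next show that the roughness condition is sharp. Let $g_*$ be fixed, positive and Lipschitz near $t$. Let $\omega_n$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega_n(0)=0$. Denote by $\mathcal G_n$ the class of guides $g$ such that
$$\Big|\log\frac{g}{g_*}(s)-\log\frac{g}{g_*}(s')\Big|\le\omega_n(|s-s'|)$$
on the window, and put
$$J_n=\sqrt h\int_{1/n}^h\omega_n(s)s^{-3/2}ds.$$

**Theorem 3.2.** *Under Assumption 3.1, the following statements are equivalent.*

(a) *$J_n\to0$.*

(b) *(3.1) holds for every data-driven guide $\widehat g\in\mathcal G_n$.*

(c) *(3.1) holds for every data-driven guide $\widehat g\in\mathcal G_n$ with $b_n(\widehat g)=b_n(g_*)$.*

By (c), the failure is not caused by the random centring. For $\omega_n(s)=L_ns^\alpha$ with $0<\alpha\le1$, the order of $J_n$ is
$$L_nh^\alpha\ \ (\alpha>\tfrac12),\qquad L_n\sqrt h\log(nh)\ \ (\alpha=\tfrac12),\qquad L_n\sqrt h\,n^{1/2-\alpha}\ \ (\alpha<\tfrac12).$$
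In particular, for $h\asymp n^{-1/5}$ and fixed $L_n=L>0$, statement (b) holds if and only if $\alpha>2/5$.

**Remark 3.1.** *The condition $nh\to\infty$ cannot be weakened. If $nh$ is bounded along a subsequence, the window contains no uncensored observation with probability $(1-O(h))^n$, which stays away from zero. On this event $\widehat f_{\widehat g}(t)=0$. Hence no non-random centring and scaling gives a continuous limit law.*

### 3.2 Guided kernel density estimator with a guide of growing dimension

In this section $\widehat g=e^{\widehat v}$ and $g_n=e^{v_n}$ are given by (2.3). The family may be misspecified and its members may be discontinuous. Define
$$\kappa_n(s)=\sup\Big\{v(s)^2:v\in V_n,\ \int_Dv^2\le1\Big\},\qquad\zeta_n=\sup_{s\in D}\kappa_n(s).$$

**Assumption 3.2.**

(B.1) *$f$ is continuous and positive on $D$, and $\sup_n\|v_n\|_\infty<\infty$.*

(B.2) *$p\zeta_n/n\to0$, and $\kappa_n\le p\,q$ in the interior of $D$, for a fixed function $q$ that is continuous and integrable there.*

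For cosine series, and for splines or piecewise polynomials of fixed degree on equal cells, $\zeta_n=O(p)$ and (B.2) reduces to $p^2/n\to0$. Under the bandwidth condition used for (1.1), this is automatic when $ph=O(1)$.

For algebraic polynomials, the classical bounds on Legendre polynomials give $\zeta_n=O(p^2)$ and $q(s)\propto\{(s-\tau_0)(\tau-s)\}^{-1/2}$. Then (B.2) holds if $p^3/n\to0$.

The bound on $v_n$ holds if $V_n$ is fixed. By Lemma 6.2 it also holds if $\inf_{u\in V_n}\|u-\log f\|_\infty=o(\zeta_n^{-1/2})$. By Jackson's theorems, this covers all the families just listed when $p\to\infty$ and $\log f$ is twice continuously differentiable on $D$.

Let $\langle u,v\rangle=\int_Duv\,g_n$, with norm $\|\cdot\|$, and extend functions on $D$ by zero. For $s,t\in D$ put $a_t(s)=K_{h,t}(s)g_n(t)/g_n(s)$, and define $k_t\in V_n$ by
$$\langle k_t,v\rangle=\int_Da_t(s)\{v(t)-v(s)\}\,dF(s)\qquad\text{for all }v\in V_n. \tag{3.2}$$
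For $\phi$ vanishing on $(\tau,\infty)$, let
$$\phi^\circ(s)=\phi(s)-\frac{\int_s^\tau\phi\,dF}{1-F(s)},\qquad S^2(\phi)=\int_{-\infty}^\tau\frac{(\phi^\circ)^2}{1-G}\,dF,$$
and put $s_n(t)=S(a_t+k_t)$. We call the guide *free at $t$* if the analogue of (1.2) holds:
$$\sqrt{nh}\,\big(\widehat f_{\widehat g}(t)-\widehat f_{g_n}(t)\big)\xrightarrow{P}0.$$

**Theorem 3.3.** *Suppose (A.1), (A.2) and Assumption 3.2 hold, and let $t$ be an interior point of $D$.*

1. *We have*
$$\widehat f_{\widehat g}(t)-\widehat f_{g_n}(t)=\int k_t\,d(\widehat F-F)+o_p\big((nh)^{-1/2}+n^{-1/2}\|k_t\|\big). \tag{3.3}$$
*If $\liminf hs_n^2(t)>0$, then*
$$\frac{\sqrt n}{s_n(t)}\big(\widehat f_{\widehat g}(t)-f(t)-b_n(g_n)\big)\xrightarrow{d}\mathcal N(0,1).$$

2. *The guide is free at $t$ if and only if $h\|k_t\|^2\to0$. If this holds and $w_{g_n}\to1$ uniformly on the window, then*
$$\sqrt{nh}\,\big(\widehat f_{\widehat g}(t)-f(t)-b_n(g_n)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(t)).$$

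3. *Suppose $h\|k_t\|^2\not\to0$. Then there are densities $\bar f_n$ with $\int(\bar f_n-f)^2/f=O(n^{-1})$, and least false guides $\bar g_n$, such that no sequence of statistics $T_n$ satisfies both*
$$\sqrt{nh}\,\big(T_n-\widehat f_{g_n}(t)\big)\xrightarrow{P}0\ \text{ under }f\qquad\text{and}\qquad\sqrt{nh}\,\big(T_n-\widehat f_{\bar g_n}(t)\big)\xrightarrow{P}0\ \text{ under }\bar f_n.$$

Thus fitting the guide adds $k_t$ to the kernel. When this addition matters, no other method can imitate the least false guide locally uniformly.

The condition $h\|k_t\|^2\to0$ involves the basis, the kernel and the unknown density. The next theorem, our main result, shows that over the whole interval only the number of parameters matters.

**Theorem 3.4.** *Under (A.1), (A.2) and Assumption 3.2, the following statements are equivalent.*

(a) *$ph\to0$.*

(b) *The guide is free at every interior point of $D$.*

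(c) *The guide is free at Lebesgue almost every point of $D$.*

*Moreover, if $ph$ is unbounded, then for all $t$ in a set of positive measure no non-random centring makes $\sqrt{nh}\,\widehat f_{\widehat g}(t)$ bounded in probability.*

For $h\asymp n^{-1/5}$, the guide may therefore have $o(n^{1/5})$ parameters, and no choice of basis within Assumption 3.2 allows more.

### 3.3 Guided kernel hazard estimator

The same two thresholds govern the hazard estimator.

**Theorem 3.5.**

1. *If Assumption 3.1 holds and $R_n(\widehat g)\xrightarrow{P}0$, then*
$$\sqrt{nh}\,\Big(\widehat\lambda_{\widehat g}(t)-\lambda(t)-\frac{b_n(\widehat g)}{1-F(t)}\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\lambda(t)\int K^2}{1-H(t)}\Big).$$
*Under Assumption 3.1, this limit holds for all data-driven guides in $\mathcal G_n$ if and only if $J_n\to0$.*

2. *In the setting of Theorem 3.4, $\sqrt{nh}\,(\widehat\lambda_{\widehat g}(t)-\widehat\lambda_{g_n}(t))\xrightarrow{P}0$ for almost every $t\in D$ if and only if $ph\to0$.*

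## 4 Examples

In both examples (A.1) and (A.2) hold, $f$ is continuous and positive on $D$, and $t$ is an interior point of $D$.

### 4.1 Removing the bias below the threshold

**Corollary 4.1.** *Let $\log f$ have Hölder smoothness $\beta\ge1$ on $D$. Let $V_n$ consist of the piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on equal cells. If $ph\to0$, $p^2/n\to0$ and $nhp^{-2\beta}\to0$, then*
$$\sqrt{nh}\,\big(\widehat f_{\widehat g}(t)-f(t)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(t)).$$
*Such a sequence $p$ exists whenever $nh^{2\beta+1}\to0$.*

With a fixed guide and $B_{\theta^*}(t)\ne0$, the limit (1.1) can be centred at $f(t)$ only at rates $o(n^{2/5})$. Corollary 4.1 allows every diverging rate that is $o(n^{\beta/(2\beta+1)})$. Such rates are also available from log-linear estimators alone (Stone, 1990). Here they come with a nonnegative second order kernel and the unchanged variance formula.

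### 4.2 Variance inflation at and beyond the threshold

**Corollary 4.2.** *Let $V_n$ consist of the step functions on $p$ cells $I$ of equal length $d$, where $p\to\infty$ and $p^2/n\to0$. Put $\pi_I=\int_IK_{h,t}$. Then the normal limit in part 1 of Theorem 3.3 holds, with*
$$hs_n^2(t)\sim\frac{f(t)}{1-G(t)}\Big\{\int K^2+\frac hd\Big(1-\sum_I\pi_I^2\Big)\Big\}.$$

For instance, take the Epanechnikov kernel, $h=d$, $p$ even and $t$ the midpoint of $D$. Estimating the guide then multiplies the asymptotic variance by $11/6$.

## 5 Conclusion

Estimating the guide affects the guided estimator through the two terms of (2.1). The second is negligible for all guides of vanishing local roughness, and this requirement is exact over classes given by a concave modulus of continuity. For log-linear guides satisfying Assumption 3.2, the total effect is negligible almost everywhere exactly when $ph\to0$.

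The results are pointwise and concern non-random bandwidths. The necessity in Theorem 3.2 refers to the worst guide in a class, whereas Theorem 3.4 applies to each sequence of families separately. We have not established a dimension threshold for families that are not log-linear.

## 6 Appendix

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on the level $j$ or on the cell. We take $n$ large throughout. By (A.1), $K$ is bounded away from zero on $\pm[u_1,u_2]$ for some $0<u_1<u_2\le1$.

Let $\widehat G$ be the Kaplan-Meier estimator of $G$. We use two standard facts. The jump of $\widehat F$ at $X_i$ is $\delta_i/\{n(1-\widehat G(X_i-))\}$ (Satten and Datta, 2001). Also, $\widehat F-F$ and $\widehat G-G$ are $O_p(n^{-1/2})$ uniformly on $(-\infty,\tau]$ (Breslow and Crowley, 1974). Results for positive lifetimes apply on the real line through the map $x\mapsto e^x$.

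Let $\widetilde F$ put mass $\delta_i/\{n(1-G(X_i))\}$ at each $X_i\le\tau$. By these facts there is $\epsilon_n=O_p(n^{-1/2})$ such that, for all $\phi$ vanishing on $(\tau,\infty)$, random or not,
$$\Big|\int\phi\,d(\widehat F-\widetilde F)\Big|\le\epsilon_n\int|\phi|\,d\widetilde F. \tag{6.1}$$
For non-random $\phi$ of this kind,
$$E\int\phi\,d\widetilde F=\int\phi\,dF,\qquad\operatorname{Var}\int\phi\,d\widetilde F\lesssim n^{-1}\int\phi^2dF. \tag{6.2}$$
In particular, $\int K_{h,t}\,d\widetilde F=O_p(1)$.

The first lemma is a triangular array form of the martingale argument of Gill (1983) and Akritas (2000).

**Lemma 6.1.** *Let $\phi_n$ be non-random bounded functions vanishing on $(\tau,\infty)$. Then $S^2(\phi_n)\asymp\int\phi_n^2dF$ and $\int\phi_n\,d(\widehat F-F)=O_p(n^{-1/2}S(\phi_n))$. If $\|\phi_n\|_\infty/\{\sqrt nS(\phi_n)\}\to0$, then*
$$\frac{\sqrt n}{S(\phi_n)}\int\phi_n\,d(\widehat F-F)\xrightarrow{d}\mathcal N(0,1).$$

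**Proof.** Write $\phi=\phi_n$. The differential of $(\int_s^\tau\phi\,dF)^2/(1-F(s))$ is $\{(\phi^\circ)^2-\phi^2\}dF$. Hence
$$\int_{-\infty}^\tau(\phi^\circ)^2dF=\int\phi^2dF-\Big(\int\phi\,dF\Big)^2.$$
By the Cauchy-Schwarz inequality, this lies between $(1-F(\tau))\int\phi^2dF$ and $\int\phi^2dF$. This proves the first claim, and the second follows from (6.1) and (6.2).

Let $Y(s)=\#\{i:X_i\ge s\}$, and let $M$ be the counting process martingale of the uncensored observations. On $\{Y(\tau)>0\}$, Duhamel's equation reads
$$\widehat F(s)-F(s)=(1-F(s))\int_{-\infty}^s\frac{1-\widehat F(x-)}{1-F(x)}\frac{dM(x)}{Y(x)},\qquad s\le\tau.$$
The product rule and Fubini's theorem give
$$\int\phi\,d(\widehat F-F)=\int_{-\infty}^\tau\phi^\circ(s)\frac{1-\widehat F(s-)}{Y(s)}\,dM(s).$$
Multiply by $\sqrt n/S(\phi)$. By the uniform consistency of $\widehat F$ and $Y/n$, the predictable variation at $\tau$ tends to one in probability. Since $|\phi^\circ|\le2\|\phi\|_\infty$, the integrand tends to zero uniformly in probability, which gives the Lindeberg condition. These are the two hypotheses of Rebolledo's central limit theorem (Andersen *et al.*, 1993, Theorem II.5.1). □

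**Lemma 6.2.** *Let $V$ be a finite-dimensional space of functions on a bounded interval, with $\|v\|_\infty^2\le\zeta\|v\|_2^2$, where $\|v\|_2^2=\int v^2$. Let $u\in V$ satisfy $e^u\ge c>0$, and let $\nu$ be a finite measure with*
$$\Big|\int v\,d\nu-\int ve^u\Big|\le\gamma\|v\|_2\qquad\text{for all }v\in V.$$
*If $0<4\gamma\sqrt\zeta\le c$, then $v\mapsto\int v\,d\nu-\int e^v$ has a unique maximizer $\bar v$, and $\|\bar v-u\|_2\le4\gamma/c$.*

**Proof.** If $\ell\in V$ and $\|\ell\|_2=4\gamma/c$, then $|\ell|\le1$, so $e^\ell-1-\ell\ge\ell^2/3$. Moving from $u$ to $u+\ell$ changes the criterion by at most $\gamma\|\ell\|_2-c\|\ell\|_2^2/3<0$. Strict concavity concludes the proof. □

**Proof of Theorem 3.1.** Define
$$U(\phi)=\sqrt{nh}\int K_{h,t}\phi\,d(\widetilde F-F),$$
and put $\xi_I=2^{j/2}U(1_I)$ for $I\in\mathcal P_j$, $j\le m$. We first show that
$$\Xi_n:=\max_{j\le m}\Big(2^{-j}\sum_{I\in\mathcal P_j}\xi_I^4\Big)^{1/4}=O_p(1). \tag{6.3}$$
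The variable $U(1_I)$ is a centred sum of $n$ independent terms. Each term is $O((nh)^{-1/2})$ and is nonzero with probability $O(h2^{-j})$. Rosenthal's inequality gives $E\xi_I^8\lesssim1+(2^j/nh)^3\lesssim1$.

At a given level, one observation contributes a nonnegative vector with at most one nonzero coordinate. Such a vector is negatively associated: two increasing functions of disjoint sets of coordinates, normalized to vanish at the origin, are nonnegative and have product zero. Negative association is preserved under independent unions and under increasing functions of disjoint sets of coordinates (Joag-Dev and Proschan, 1983). So $(\xi_I)_{I\in\mathcal P_j}$ is negatively associated.

It follows that the variables $(\xi_I^+)^4$ have nonpositive covariances, and so do the $(\xi_I^-)^4$. Hence $2^{-j}\sum_I(\xi_I^\pm)^4$ has bounded mean and variance $O(2^{-j})$. Therefore $E\Xi_n^4\lesssim1+\sum_j2^{-j/2}\lesssim1$, which proves (6.3).

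By Hölder's inequality, for any numbers $y_I\ge0$,
$$\sum_{I\in\mathcal P_j}y_I|U(1_I)|\le2^{j/2}\,\Xi_n\Big(2^{-j}\sum_{I\in\mathcal P_j}y_I^{4/3}\Big)^{3/4}. \tag{6.4}$$
Let $\phi$ be bounded with $\phi(t)=0$, and let $\phi_j$ equal $\inf_I\phi$ on each $I\in\mathcal P_j$. Then $|\phi_0|\le\Omega_0(\phi)$. On $I\in\mathcal P_j$, the difference $\phi_j-\phi_{j-1}$ is a constant between zero and the oscillation of $\phi$ on the parent of $I$. Thus (6.4) gives
$$|U(\phi_0)|\le\Xi_n\Omega_0(\phi),\qquad|U(\phi_j-\phi_{j-1})|\le2^{j/2}\,\Xi_n\Omega_{j-1}(\phi).$$
On $I\in\mathcal P_m$ we have $0\le\phi-\phi_m\le\operatorname{osc}_I\phi$. Also $\sqrt{nh}\int_IK_{h,t}\,dF\lesssim2^{-m/2}$, because $nh<2^{m+1}$. Hence
$$|U(\phi-\phi_m)|\le\sum_{I\in\mathcal P_m}\operatorname{osc}_I\phi\,\Big(|U(1_I)|+\sqrt{nh}\int_IK_{h,t}\,dF\Big)\lesssim(1+\Xi_n)2^{m/2}\Omega_m(\phi).$$
Adding these bounds,
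$$|U(\phi)|\lesssim(1+\Xi_n)\sum_{j=0}^m2^{j/2}\Omega_j(\phi).$$

Now take $\phi=w_g-1$ with $R_n(g)\le1$. Then $w_g\le e$, so $\Omega_j(\phi)\le e\,\Omega_j(\log g)$ and $|\phi|\le eR_n(g)$. By (6.1), the left side of the inequality in part 1 is at most
$$|U(\phi)|+eR_n(g)\sqrt{nh}\,\epsilon_n\int K_{h,t}\,d\widetilde F.$$
This proves part 1.

Since $K_{h,t}^\circ-K_{h,t}$ is bounded uniformly in $n$, we have $hS^2(K_{h,t})\to\sigma^2(t)$. Lemma 6.1 and $nh\to\infty$ give $Z_n\xrightarrow{d}\mathcal N(0,\sigma^2(t))$, and part 2 follows. □

**Proof of Corollary 3.1.** In both cases $hd_1\xrightarrow{P}0$, so $R_n(\widehat g)\xrightarrow{P}0$ by (2.2). Taylor's formula gives $b_n(g_*)=B_*(t)+o(h^2)$. With $\ell=\log(\widehat g/g_*)$ and $\chi=(f/g_*)(e^{\ell(t)-\ell}-1)$,
$$b_n(\widehat g)-b_n(g_*)=g_*(t)\int K_{h,t}(s)\chi(s)\,ds.$$
In case (i), $\chi=O_p(hd_1)$ uniformly on the window. In case (ii), $\chi(t)=0$ and $\chi''=O_p(d_1+d_2)$ uniformly on the window, so the integral is $O_p(h^2(d_1+d_2))$ by the symmetry of $K$. In either case the difference is $o_p((nh)^{-1/2})$, and (3.1) gives the result. □

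**Proof of Theorem 3.2.** Let $\Sigma_n=\sum_{j=0}^m2^{j/2}\omega_n(2^{-j}h)$. Splitting the integral at the points $2^{-j}h$ and using $\omega_n(s)\le\omega_n(2s)\le2\omega_n(s)$ shows that $J_n\asymp\Sigma_n$. Every $g\in\mathcal G_n$ satisfies $R_n(g)\le R_n(g_*)+2\Sigma_n$, and $R_n(g_*)=O(h)$. So (a) implies (b), which implies (c).

Suppose that (a) fails. Along a subsequence, $\Sigma_n\ge c>0$. Multiplying $\omega_n$ by $c/\Sigma_n$ only shrinks $\mathcal G_n$, so we may assume $\Sigma_n=c$. We construct a guide that violates (c).

Interpolate $\omega_n$ linearly at $0,2^{-m}h,\dots,h/2,h$, and extend the result as a constant beyond $h$. This function is concave, nondecreasing and at most $\omega_n$. It can therefore be written as
$$\sum_{j=0}^mx_j\min(1,2^js/h),\qquad x_j\ge0. \tag{6.5}$$
Evaluating at the nodes gives $\sum_jx_j=\omega_n(h)\le c$ and
$$\Sigma_n=\sum_jx_j\sum_{k=0}^m2^{k/2}\min(1,2^{j-k}).$$
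The inner sum lies between $2^{j/2}$ and $6\cdot2^{j/2}$. Hence $\sum_j2^{j/2}x_j\asymp1$.

Let $\mathcal Q_j$ partition $[t+u_1h,t+u_2h]$ into $2^j$ equal cells. For $I\in\mathcal Q_j$, let $\psi_I$ be the tent function of height one on the left half of $I$, minus $\vartheta_I$ times the one on the right half. Choose $\vartheta_I$ so that
$$\int K_{h,t}w_{g_*}\psi_I\,dF=0. \tag{6.6}$$
Since $hK_{h,t}w_{g_*}f\asymp1$ on these cells, $\vartheta_I\asymp1$. The centred variables $z_I=U(w_{g_*}\psi_I)$ satisfy, for $j\le m$,
$$Ez_I^2\asymp2^{-j},\qquad Ez_I^4\lesssim2^{-2j}+2^{-j}/(nh)\lesssim2^{-2j}.$$
Consequently $E|z_I|\ge(Ez_I^2)^{3/2}/(Ez_I^4)^{1/2}\gtrsim2^{-j/2}$.

For a small constant $\gamma>0$, define
$$\phi=\gamma\sum_{j=0}^mx_j\sum_{I\in\mathcal Q_j}\operatorname{sign}(z_I)\psi_I,\qquad\widehat g=\frac{g_*}{1+\phi}.$$
The inner sum is bounded and has Lipschitz constant $O(2^j/h)$. By (6.5), $|\phi|\lesssim\gamma$ and $|\phi(s)-\phi(s')|\lesssim\gamma\,\omega_n(|s-s'|)$. For $\gamma$ small enough, it follows that $|\phi|\le1/2$ and $\widehat g\in\mathcal G_n$.

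As $\phi(t)=0$, we have $w_{\widehat g}=w_{g_*}(1+\phi)$, and (6.6) gives $b_n(\widehat g)=b_n(g_*)$. By (6.1), the left side of (3.1) equals $U(w_{g_*})+\Gamma_n+o_p(1)$, where
$$\Gamma_n=\gamma\sum_{j=0}^mx_j\sum_{I\in\mathcal Q_j}|z_I|.$$
Here $E\Gamma_n\gtrsim\sum_j2^{j/2}x_j\gtrsim1$. By Minkowski's inequality, $(E\Gamma_n^2)^{1/2}\lesssim\sum_j2^{j/2}x_j\lesssim1$. Thus $U(w_{g_*})+\Gamma_n$ is bounded in $L^2$ and its mean stays away from zero. By uniform integrability it cannot converge to a centred normal law, so (c) fails. □

**Proof of Theorem 3.3.** By (B.1), $f\asymp g_n\asymp1$ on $D$. Let $e_1,\dots,e_p$ be an orthonormal basis of $V_n$ for $\langle\cdot,\cdot\rangle$. Then $\sum_ie_i^2\asymp\kappa_n$ and $\int_D\kappa_n=p$. In particular $p^2\lesssim p\zeta_n=o(n)$. On the window, $\kappa_n\lesssim p$.

*Step 1: the score.* By (6.2),
$$E\sum_{i,j}\Big(\int e_ie_j\,d(\widetilde F-F)\Big)^2\lesssim n^{-1}\int_D\kappa_n^2\le p\zeta_n/n\to0.$$
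So, with probability tending to one, $\int v^2d\widetilde F\lesssim\|v\|^2$ for all $v\in V_n$. Since $\widetilde F$ has bounded total mass, (6.1) then gives
$$\Big|\int v\,d(\widehat F-\widetilde F)\Big|\lesssim\epsilon_n\|v\|\qquad\text{for all }v\in V_n. \tag{6.7}$$

Let $\Pi(s,x)=\sum_ie_i(s)e_i(x)$ and $\eta(s)=\int\Pi(s,\cdot)\,d(\widetilde F-F)$. Then $\eta\in V_n$, and $\langle\eta,v\rangle=\int v\,d(\widetilde F-F)$ for $v\in V_n$. We have $\int\Pi(s,x)^2dx\lesssim\kappa_n(s)$ and $\Pi(s,x)^2\lesssim\kappa_n(s)\zeta_n$. Hence
$$E\eta(s)^2\lesssim\frac{\kappa_n(s)}n,\qquad E\eta(s)^4\lesssim\frac{\kappa_n(s)^2}{n^2}\Big(1+\frac{\zeta_n}n\Big).$$
Integrating over $D$,
$$\|\eta\|=O_p(\sqrt{p/n}),\qquad\|\eta^2\|=O_p(\sqrt{p\zeta_n}/n)=o_p(n^{-1/2}). \tag{6.8}$$

*Step 2: the fitted guide.* The definition of $v_n$ gives $\int v\,dF=\int vg_n$ for $v\in V_n$. By (6.7) and (6.8), Lemma 6.2 applies with $u=v_n$, $\nu=\widehat F$ and $\gamma=O_p(\sqrt{p/n})$. So the maximizer $\widehat v$ exists with probability tending to one, and $\ell=\widehat v-v_n$ satisfies $\|\ell\|=O_p(\sqrt{p/n})$.

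Put $\rho=\ell-\eta$. Both $\|\ell\|_\infty$ and $\|\rho\|_\infty$ are $O_p(\sqrt{p\zeta_n/n})=o_p(1)$. The likelihood equations read
$$\langle\ell,v\rangle=\int v\,d(\widehat F-F)-\langle e^\ell-1-\ell,v\rangle,\qquad v\in V_n. \tag{6.9}$$
Taking $v=\rho$ and using (6.7), we obtain
$$\|\rho\|\lesssim\epsilon_n+\|\ell^2\|,\qquad\text{while}\qquad\|\ell^2\|\le2\|\eta^2\|+2\|\rho\|_\infty\|\rho\|.$$
It follows that $\|\rho\|=O_p(n^{-1/2})$, and then that $\|\ell^2\|=o_p(n^{-1/2})$. Taking $v=k_t$ in (6.9) now gives
$$\langle\ell,k_t\rangle=\int k_t\,d(\widehat F-F)+o_p(n^{-1/2}\|k_t\|). \tag{6.10}$$

*Step 3: the expansion.* Let $\Delta=\ell(t)-\ell$. Uniformly on the window, $\rho^2\lesssim p\|\rho\|^2=O_p(p/n)$. Also $\eta(t)^2=O_p(p/n)$. For $X_i$ in the window, separating the $i$-th term of $\eta$ gives
$$E\{\eta(X_i)^2\mid X_i,\delta_i\}\lesssim p/n+p^2/n^2\lesssim p/n.$$
Together with (6.1), these bounds yield $\int K_{h,t}\Delta^2d\widehat F=O_p(p/n)=o_p(n^{-1/2})$. As $\|\Delta\|_\infty=o_p(1)$, another use of (6.1) gives
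$$\widehat f_{\widehat g}(t)-\widehat f_{g_n}(t)=\int a_t(e^\Delta-1)\,d\widehat F=\int a_t\Delta\,dF+\int a_t\Delta\,d(\widetilde F-F)+o_p(n^{-1/2}).$$
The first term on the right is $\langle\ell,k_t\rangle$, by (3.2). By (6.2), the second is at most
$$\|\ell\|\Big\{\sum_i\Big(\int a_t\,(e_i(t)-e_i)\,d(\widetilde F-F)\Big)^2\Big\}^{1/2}=O_p\Big(\sqrt{\frac pn}\sqrt{\frac p{nh}}\Big)=o_p((nh)^{-1/2})$$
in absolute value. With (6.10), this proves (3.3).

*Step 4: the limit laws.* Note that $\widehat f_{g_n}(t)-f(t)-b_n(g_n)=\int a_t\,d(\widehat F-F)$ and $\|a_t\|\lesssim h^{-1/2}$. Also $S(\phi)\asymp\|\phi\|$ for $\phi$ supported in $D$. If $\liminf hs_n^2(t)>0$, it follows that $h^{-1/2}+\|k_t\|\lesssim s_n(t)$. Then
$$\|a_t+k_t\|_\infty\lesssim h^{-1}+\sqrt{\zeta_n}\|k_t\|=o(\sqrt n\,s_n(t)).$$
Lemma 6.1 and (3.3) complete the proof of part 1.

If $h\|k_t\|^2\to0$, the guide is free by (3.3) and Lemma 6.1. If in addition $w_{g_n}\to1$ uniformly on the window, then $hS^2(a_t)\to\sigma^2(t)$, and Lemma 6.1 gives the stated limit.

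Conversely, suppose that $h\|k_t\|^2\ge c>0$ along a subsequence. Apply Lemma 6.1 to $k_t$, using $\|k_t\|_\infty\lesssim\sqrt{\zeta_n}\|k_t\|$. Along the subsequence, the left side of (3.3) divided by $n^{-1/2}S(k_t)$ is asymptotically standard normal. Since $S(k_t)\gtrsim h^{-1/2}$, the guide is not free. This proves part 2.

*Step 5: other fitting methods.* We use Le Cam's two-point argument along the same subsequence, and set $\bar f_n=f$ for the other $n$. Let
$$u=\frac{k_t}{\sqrt n\,\|k_t\|},\qquad\bar g_n=g_ne^u.$$
Then $\|u\|=n^{-1/2}$ and $\|u\|_\infty\to0$. Put $\bar f_n=f+\bar g_n-g_n$ on $D$ and $\bar f_n=f$ to the left of $D$. To the right of $D$, let $\bar f_n$ be the multiple of $f$ that makes the total mass one. This multiple is $1+O(n^{-1/2})$, because $F(\tau)<1$.

Then $\bar f_n$ is a density with $\int(\bar f_n-f)^2/f=O(n^{-1})$. Its least false guide is $\bar g_n$, since $\int_Dv\bar f_n=\int_Dv\bar g_n$ for $v\in V_n$. The likelihood ratio of the $n$ pairs $(T_i,C_i)$ has second moment $(1+O(n^{-1}))^n=O(1)$. Hence every statistic that is $o_p(1)$ under $f$ is also $o_p(1)$ under $\bar f_n$.

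On the window $u^2\lesssim p/n$, so Step 3 applies with $u$ in place of $\ell$. It gives
$$\sqrt{nh}\,\big(\widehat f_{\bar g_n}(t)-\widehat f_{g_n}(t)\big)=\sqrt h\,\|k_t\|+o_p(1)$$
under $f$. If $T_n$ satisfies the first requirement of part 3, then $\sqrt{nh}\,(\widehat f_{\bar g_n}(t)-T_n)=\sqrt h\,\|k_t\|+o_p(1)$ under $f$, and hence under $\bar f_n$. The second requirement therefore fails. □

**Proof of Theorem 3.4.** By (3.2) and the Cauchy-Schwarz inequality, uniformly in $t\in D$,
$$\|k_t\|^2=\sum_i\langle k_t,e_i\rangle^2\lesssim\kappa_n(t)+\int_DK_{h,t}\kappa_n. \tag{6.11}$$
At an interior point this is $O(p)$. So (a) implies (b) by Theorem 3.3, and (b) implies (c).

Now suppose that $ph\ge c>0$ along a subsequence, to which we restrict attention. Constants may depend on $c$. We first prove that
$$\int_D\|k_t\|^2dt\gtrsim p. \tag{6.12}$$
Split $D$ into $\lfloor c/(2h)\rfloor\le p/2$ equal blocks, each of length $\asymp h$. The functions in $V_n$ with integral zero over every block form a subspace $V_n^0$ of dimension at least $p/2$. For $v\in V_n^0$, put
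$$Q(s)=\int_DK_{h,s}(x)\{v(x)-v(s)\}^2dx.$$

Let $u_0=(u_2-u_1)/2$, and take $s,s'\in D$ with $|s-s'|\le u_0h$. There is an interval of length $u_0h$ in $D$, lying on one side of both points, on which $K_{h,s}$ and $K_{h,s'}$ are both $\gtrsim h^{-1}$. Average the inequality
$$\{v(s)-v(s')\}^2\le2\{v(x)-v(s)\}^2+2\{v(x)-v(s')\}^2$$
over $x$ in this interval. This gives $\{v(s)-v(s')\}^2\lesssim Q(s)+Q(s')$.

Next, split a block $B$ into a fixed number of equal cells of length at most $u_0h/2$, and pick a point $s_k$ in each cell. Passing through neighbouring cells, we get for all $s,s'\in B$
$$\{v(s)-v(s')\}^2\lesssim Q(s)+Q(s')+\sum_kQ(s_k).$$
Average each $s_k$ over its cell and integrate over $s$ and $s'$. Since $\int_Bv=0$,
$$\int_Bv^2=\frac1{2|B|}\int_B\int_B\{v(s)-v(s')\}^2ds\,ds'\lesssim\int_BQ.$$
Summing over the blocks gives $\|v\|^2\lesssim\int_DQ$.

Let $r=f/g_n\asymp1$. By (3.2) and the symmetry of $K$,
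$$\int_Dv(t)\langle k_t,v\rangle\frac{r(t)}{g_n(t)}\,dt=\frac12\int_D\int_DK_{h,t}(s)r(t)r(s)\{v(t)-v(s)\}^2ds\,dt\gtrsim\|v\|^2.$$
The Cauchy-Schwarz inequality then yields $\int_D\langle k_t,v\rangle^2dt\gtrsim\|v\|^2$. Summing over an orthonormal basis of $V_n^0$ proves (6.12).

By (6.11) and the integrability of $q$, there is a fixed compact interval $D'$ in the interior of $D$ such that $\int_{D'}\|k_t\|^2dt\gtrsim p$. On $D'$ we also have $\|k_t\|^2\lesssim p$. Hence, for some $c'>0$, the sets
$$E_n=\{t\in D':\|k_t\|^2\ge c'p\}$$
have Lebesgue measure bounded away from zero. The set of points lying in infinitely many $E_n$ therefore has positive measure. At each such point $h\|k_t\|^2\not\to0$, so the guide is not free there. Thus (c) implies (a).

If $ph$ is unbounded, run this argument along a subsequence with $ph\to\infty$. At each of the points obtained, $h\|k_t\|^2\to\infty$ along a further subsequence, and hence $hs_n^2(t)\to\infty$. Part 1 of Theorem 3.3, applied along that subsequence, proves the last claim. □

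**Proof of Theorem 3.5.** Whenever $w_{\widehat g}=O_p(1)$ uniformly on the window, we have $\widehat f_{\widehat g}(t)=O_p(1)$, and so
$$\widehat\lambda_{\widehat g}(t)=\frac{\widehat f_{\widehat g}(t)}{1-F(t)}+O_p(n^{-1/2}).$$
This covers guides with $R_n(\widehat g)\xrightarrow{P}0$, the guide constructed in the proof of Theorem 3.2, and both guides of Section 3.2. The claims follow from Theorems 3.1, 3.2 and 3.4, since $1-H=(1-F)(1-G)$. □

**Proof of Corollary 4.1.** The criterion defining $v_n$ separates over the cells. On each cell apply Lemma 6.2, with $\nu=F$ and $u$ a Taylor polynomial of $\log f$. We may take $\zeta\asymp p$ and $\gamma\asymp p^{-\beta-1/2}$, so $\|v_n-\log f\|_\infty=O(p^{-\beta})$.

Consequently Assumption 3.2 holds, $w_{g_n}\to1$ uniformly on the window, and $b_n(g_n)=O(p^{-\beta})=o((nh)^{-1/2})$. Theorem 3.4 and part 2 of Theorem 3.3 give the limit.

Finally, if $nh^{2\beta+1}\to0$, then $(nh)^{1/(2\beta)}$ is both $o(h^{-1})$ and $o(\sqrt n)$. So a suitable $p$ exists. □

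**Proof of Corollary 4.2.** Here $g_n=d^{-1}\int_If$ on $I$ and $\kappa_n=1/d$, so Assumption 3.2 holds. Taking $v=1_I$ in (3.2) shows that, uniformly,
$$a_t=(1+o(1))K_{h,t},\qquad k_t=(1+o(1))k^0,\qquad\text{where }k^0=d^{-1}\sum_I(1_I(t)-\pi_I)1_I.$$
Expanding the square gives
$$\int(K_{h,t}+k^0)^2=h^{-1}\int K^2+d^{-1}\Big(1-\sum_I\pi_I^2\Big).$$
This is at least $\int K_{h,t}^2$, and hence at least $\frac14\int(k^0)^2$ by the triangle inequality. The factors $1+o(1)$ are therefore negligible.

The support of $a_t+k_t$ shrinks to $t$ and its $L^1$ norm is bounded. So $s_n^2(t)$ is asymptotic to the last display multiplied by $f(t)/(1-G(t))$. In particular $\liminf hs_n^2(t)>0$. □
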